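\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\bar F}

\begin{document}

\noindent{\bf\large Exceptional sets for precise large deviations in the weak law of large numbers}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract}~~Let $0<p<2$ and let $S_n$ be the sum of $n$ independent copies of a random variable $X$ in a separable Banach space. Assume that $S_n/n^{1/p}\to0$ in probability. Li and Miao found the upper and lower limits of $\log\PP(\|S_n\|>sn^{1/p})/\log n$. We prove that whenever both limits are finite, the logarithm can be removed: for each $s>0$,
\[
\PP\left(\|S_n\|>sn^{1/p}\right)\sim n\PP\left(\|X\|>sn^{1/p}\right)
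\]
as $n\to\infty$ outside a set of logarithmic density zero. No regularity of the tail is assumed. For lighter tails, of Weibull order $\rho<q=\min\{1,2-p\}$, the logarithms of the two sides are equivalent outside a set of upper logarithmic density at most $\rho/q$, and this bound is sharp. For $1\le p<2$, the first result extends to all symmetric $X$ of order zero obeying the weak law if and only if the space is of stable type $p$. Finally, for a nondecreasing unbounded $g$, the Li--Miao formula for the lower limit holds at speed $g(n^{1/p})$ for all $X$ obeying the weak law if and only if $g(tg(t))\sim g(t)$.

\medskip
\noindent{\bf Keywords}~~Weak law of large numbers $\cdot$ Precise large deviations $\cdot$ One big jump $\cdot$ Logarithmic density $\cdot$ Stable type

\medskip
\noindent{\bf Mathematics Subject Classification (2020)}~~Primary 60F10 $\cdot$ Secondary 60B12 $\cdot$ 60G50

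\section{Introduction}

In what follows, $(\B,\|\cdot\|)$ is a real separable Banach space, $X,X_1,X_2,\dots$ are independent and identically distributed (i.i.d.) $\B$-valued random variables, and $S_n=X_1+\dots+X_n$. We fix $0<p<2$ and write $\F(t)=\PP(\|X\|>t)$. Our subject is the rate of convergence in the weak law of large numbers
\[
S_n/n^{1/p}\to_{\PP}0. \tag{1.1}
\]
For symmetric real-valued $X$, the Kolmogorov--Feller theorem says that (1.1) is equivalent to $t^p\F(t)\to0$. For $1\le p<2$, Marcus and Woyczy\'nski (1979) proved that this equivalence persists exactly in the spaces of stable type $p$.

Polynomial rates for sums of non-negative variables were obtained by Gantert (2000) and by Hu and Nyrhinen (2004). They involve the indices
\[
\bar\beta=\liminf_{t\to\infty}\frac{-\log\F(t)}{\log t},\qquad
\underline\beta=\limsup_{t\to\infty}\frac{-\log\F(t)}{\log t}.
\]
Li and Miao showed that (1.1) is the only hypothesis needed.

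\begin{theorem}
{\rm (Li and Miao (2020, Theorem 2.1))} Under (1.1), for every $s>0$,
\[
\limsup_{n\to\infty}\frac{\log\PP(\|S_n\|>sn^{1/p})}{\log n}=1-\frac{\bar\beta}{p},\qquad
\liminf_{n\to\infty}\frac{\log\PP(\|S_n\|>sn^{1/p})}{\log n}=1-\frac{\underline\beta}{p}.
\]
\end{theorem}

Miao and Li (2024) extended this to the speeds $(\log n)^a$, $a>0$. Such results describe two extreme subsequences, and only on the logarithmic scale. On the real line, a finer upper limit is known.

\begin{theorem}
{\rm (Li and Rosalsky (2004))} Let $X$ be real-valued and satisfy (1.1). Suppose that $\limsup_{t\to\infty}\F(t^{1/p})/f(t)=1$, where $f$ is positive, nonincreasing and regularly varying with index $a\le-1$. Then $\limsup_{n\to\infty}\PP(|S_n|>sn^{1/p})/(nf(n))=s^{pa}$ for every $s>0$.
\end{theorem}

A second line of work concerns the one-big-jump relation
\[
\PP(\|S_n\|>x_n)\sim n\F(x_n) \tag{1.2}
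\]
and its one-sided form. See Heyde (1968), Nagaev (1979), Cline and Hsing (2022), Denisov, Dieker and Shneer (2008), and Berger, Birkner and Yuan (2023); for Banach spaces, see Pinelis (1981). In this theory the tail is required to be regular in some sense, for example intermediate regularly varying or subexponential. Without such a requirement (1.2) is false in general (Remark 2.1). For two summands, Foss and Korshunov (2007) showed that it survives along a sequence of levels: every non-negative $X$ without exponential moments satisfies $\liminf_{t\to\infty}\PP(S_2>t)/\F(t)=2$.

We show that if (1.1) holds and $\underline\beta<\infty$, then (1.2) holds with $x_n=sn^{1/p}$ for almost all $n$, in the sense of logarithmic density. For lighter tails we bound the exceptional set in terms of the order of the tail and the type of $\B$. We also find all nondecreasing speeds at which the formula for the lower limit in Theorem 1.1 remains valid. Theorem 1.1 and its extension to $(\log n)^a$ are special cases of Theorem 2.4 below.

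Section 2 contains the results, Section 3 the lemmas, and Section 4 the proofs. We use three known ideas. The first is the splitting according to the number of large summands, which is standard in the papers just cited. The second is an exponential inequality of Pinelis and Sakhanenko (1985). The third is a discrete form of F.~Riesz's rising sun lemma, used in the way growth lemmas are used for entire and meromorphic functions; compare Barry (1963) and Hayman (1965).

\section{Statement of the main results}

Put $q=\min\{1,2-p\}$ and
\[
P_n(s)=\PP\left(\|S_n\|>sn^{1/p}\right),\qquad Q_n(s)=n\F\left(sn^{1/p}\right).
\]
For a set $E$ of positive integers, let $\ell_N(E)=(\log N)^{-1}\sum_{n\in E,\,n\le N}1/n$. The upper and lower logarithmic densities of $E$ are $\bar d(E)=\limsup_N\ell_N(E)$ and $\underline d(E)=\liminf_N\ell_N(E)$. Exceptional sets may depend on $p$, $s$ and the law of $X$.

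\begin{theorem}
Assume (1.1) and let $s>0$. If $\underline\beta<\infty$, there is a set $E$ with $\bar d(E)=0$ such that
\[
\lim_{n\to\infty,\ n\notin E}\frac{P_n(s)}{Q_n(s)}=1. \tag{2.1}
\]
If only $\bar\beta<\infty$, then (2.1) holds for a set $E$ with $\underline d(E)=0$.
\end{theorem}

\begin{remark}
The exceptional set cannot be omitted. Let $p=1$ and $\PP(X=2^k)=\PP(X=-2^k)=\frac72 8^{-k}$, $k\ge1$, so that $\bar\beta=\underline\beta=3$. For $n=2^k$ we have $\PP(|X|\ge n)=8\F(n)$. Consider the event that exactly one summand has modulus at least $n$ and the sum of the others has the same sign. It gives $P_n(1)\ge(4-o(1))Q_n(1)$ for these $n$.
\end{remark}

For lighter tails, define the (Weibull) {\it order} of $X$ by
\[
\rho=\limsup_{t\to\infty}\frac{\log\log(1/\F(t))}{\log t}\in[0,\infty].
\]
Thus $\rho=0$ means that, for each $\epsilon>0$, eventually $\F(t)\ge\exp(-t^\epsilon)$.

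The space $\B$ is of Rademacher type $r\in[1,2]$ if there is $C$ such that $\EE\|\sum V_i\|^r\le C\sum\EE\|V_i\|^r$ for all finite families of independent centered $V_i$. Every space is of type 1, and Hilbert spaces are of type 2.

\begin{theorem}
(i) Assume (1.1) and $\rho<q$, and let $s>0$. There is a set $E$ with $\bar d(E)\le\rho/q$ such that
\[
\lim_{n\to\infty,\ n\notin E}\frac{\log P_n(s)}{\log Q_n(s)}=1. \tag{2.2}
\]
(ii) Assume (1.1) and let $s>0$. Let $\B$ be of Rademacher type $r>p$, and let $X$ be symmetric if $p\le1<r$. If $\rho<\min\{p,1-p/r\}$, then (2.1) holds for a set $E$ with $\bar d(E)\le\rho/(1-p/r)$.

\noindent (iii) The bound in (i), and the bound in (ii) for $r=2$, are sharp. For every $\rho>0$ in the stated range there is a symmetric real-valued $X$ of order $\rho$, satisfying (1.1), for which the conclusion with $s=1$ fails for every set $E$ of smaller upper density.
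\end{theorem}

In particular, suppose that (1.1) holds and $\rho=0$. Then (2.2) holds outside a set of density zero in every space. So does (2.1) if $p<1$, or if $p>1$ and $\B$ is a Hilbert space. The next theorem shows that for $p\ge1$ a geometric hypothesis is necessary, and that the tail bound $\underline\beta<\infty$ in Theorem 2.1 is optimal.

\begin{theorem}
For $1\le p<2$ the following are equivalent.

(a) $\B$ is of stable type $p$.

(b) For every symmetric $\B$-valued $X$ satisfying (1.1) and $\rho=0$, and every $s>0$, (2.1) holds for a set $E$ with $\bar d(E)=0$.

\noindent Moreover, suppose that (a) fails, and let $\omega(t)\to\infty$. Then there is a symmetric $X$ satisfying (1.1), $\rho=0$ and $\F(t)\ge t^{-\omega(t)}$ for large $t$, such that $P_n(1)/Q_n(1)\to\infty$ outside a set of logarithmic density zero.
\end{theorem}

We now turn to upper and lower limits over all $n$. Let $g:(0,\infty)\to[1,\infty)$ be nondecreasing and unbounded, and put
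\[
\phi(t)=-\log\left(t^p\F(t)\right),\qquad
\bar\beta_g=\liminf_{t\to\infty}\frac{\phi(t)}{g(t)},\qquad
\underline\beta_g=\limsup_{t\to\infty}\frac{\phi(t)}{g(t)}.
\]

\begin{theorem}
(i) If $g$ is regularly varying with index $\gamma\in[0,q)$ and (1.1) holds, then for all $s>0$,
\[
\limsup_{n\to\infty}\frac{\log P_n(s)}{g(n^{1/p})}=-s^\gamma\bar\beta_g. \tag{2.3}
\]
(ii) The identity
\[
\liminf_{n\to\infty}\frac{\log P_n(s)}{g(n^{1/p})}=-\underline\beta_g \tag{2.4}
\]
holds for all $\B$, all $X$ satisfying (1.1) and all $s>0$ if and only if
\[
\lim_{t\to\infty}g(tg(t))/g(t)=1. \tag{2.5}
\]
If (2.5) fails, then (2.4) fails for $s=1$ and some symmetric real-valued $X$ satisfying (1.1).
\end{theorem}

\begin{remark}
Taking $g(t)=(p\log t)^a$ for large $t$ gives the speeds $(\log n)^a$, and $a=1$ gives Theorem 1.1. For $g(t)=\exp((\log t)^a)$, $0<a<1$, formula (2.3) always follows from (1.1), whereas (2.4) does so if and only if $a<1/2$. Conditions like (2.5) go back to Bojani\'c and Seneta; see Bingham, Goldie and Teugels (1987, Section 2.3).
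\end{remark}

\section{Preliminary lemmas}

Write $b_n=n^{1/p}$, $P_n=P_n(1)$, $Q_n=Q_n(1)$ and $\phi_n=\phi(b_n)=-\log Q_n$. The letter $C$ denotes constants that do not depend on $n$. We often use the identity
\[
n\F(xb_n)=x^{-p}e^{-\phi(xb_n)},\qquad x>0. \tag{3.1}
\]

The first lemma is due to Pinelis and Sakhanenko (1985). We include its short proof, which uses Yurinskii's martingale.

\begin{lemma}
Let $T$ be the sum of bounded independent $\B$-valued variables $V_1,\dots,V_k$, and let $\psi(x)=e^x-1-x$. Then ${\rm Var}\|T\|\le\sum\EE\|V_i\|^2$ and, for $\lambda>0$,
\[
\EE e^{\lambda\|T\|}\le\exp\Big(\lambda\EE\|T\|+\sum_i\EE\psi(\lambda\|V_i\|)\Big).
\]
\end{lemma}

\noindent{\it Proof}~~Let $\EE_i$ be conditional expectation given $V_1,\dots,V_i$, and put $\xi_i=\EE_i(\|T\|-\|T-V_i\|)$. Then $|\xi_i|\le\|V_i\|$, and the martingale differences of $\|T\|$ are $d_i=\xi_i-\EE_{i-1}\xi_i$. Hence $\EE d_i^2\le\EE\|V_i\|^2$. Since $a\le e^{a-1}$ and $\psi(x)\le\psi(|x|)$, we also have
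\[
\EE_{i-1}e^{\lambda d_i}\le\exp(\EE_{i-1}\psi(\lambda\xi_i))\le\exp(\EE\psi(\lambda\|V_i\|)).
\]
Both assertions follow.~$\Box$

\medskip
Put $Y_{n,i}=b_n^{-1}X_iI(\|X_i\|\le b_n/2)$, $U_{n,k}=\sum_{i\le k}Y_{n,i}$, and
\[
\mu_n=\max\{\EE\|U_{n,n-1}\|,\EE\|U_{n,n}\|\},\qquad\tau_n=n\F(b_n/2).
\]

\begin{lemma}
Assume (1.1). Then $\phi$ is bounded below, $\phi(t)\to\infty$ as $t\to\infty$, $\tau_n\to0$ and $\mu_n\to0$. For every $y>0$,
\[
P_n\ge(1-\tau_n-\mu_n/y)\,n\F((1+y)b_n). \tag{3.2}
\]
\end{lemma}

\noindent{\it Proof}~~By symmetrization and L\'evy's inequality, (1.1) implies $t^p\F(t)\to0$; see Li and Miao (2020, Lemma 3.5). This gives the claims about $\phi$ and $\tau_n$. It follows that $U_{n,n-1}$ and $U_{n,n}$ tend to $0$ in probability. By (3.1) and dominated convergence,
\[
n\EE\|Y_{n,1}\|^2\le\int_0^{1/2}2x^{1-p}e^{-\phi(xb_n)}\,dx\to0.
\]
So the variances of their norms tend to $0$ by Lemma 3.1, and therefore $\mu_n\to0$.

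For $1\le k\le n$, the events
\[
\Big\{\|X_k\|>(1+y)b_n,\ \max_{i\le n,\,i\ne k}\|X_i\|\le b_n/2,\ \|U_{n,n}-Y_{n,k}\|\le y\Big\}
\]
are disjoint, and each implies $\|S_n\|>b_n$. Independence and Markov's inequality give (3.2).~$\Box$

\medskip
All our upper bounds come from the next lemma.

\begin{lemma}
Assume (1.1), and fix $0<\alpha<q$ and $1<\theta<2^{1-\alpha}$. Let $n\to\infty$ along a set on which $L=L_n\to\infty$ and, for a constant $C_0$,
\[
\phi(xb_n)\ge Lx^\alpha-C_0,\qquad0<x\le1. \tag{3.3}
\]
Then $\log P_n\le-(1-o(1))L$. If also $\kappa=\kappa_n\in(0,\theta L]$ and $W=W_n$ satisfy
\[
n\F((1-y)b_n)\le We^{\kappa y},\qquad0\le y\le1/2, \tag{3.4}
\]
then
\[
P_n\le W\exp\left(\kappa\mu_n+C\kappa^2L^{-(2-p)/\alpha}\right)+e^{-(\theta-o(1))L}. \tag{3.5}
\]
\end{lemma}

\noindent{\it Proof}~~Let $c_1=1-\theta2^{\alpha-1}>0$. For $0<\lambda\le\theta L$ and $0<x\le1/2$ we have $\lambda x\le(1-c_1)Lx^\alpha$. The derivative of $\psi(\lambda x)$ in $x$ is at most $\lambda^2xe^{\lambda x}$. Hence, by (3.1) and (3.3),
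\[
n\EE\psi(\lambda\|Y_{n,1}\|)\le e^{C_0}\lambda^2\int_0^\infty x^{1-p}e^{-c_1Lx^\alpha}dx=C\lambda^2L^{-(2-p)/\alpha}.
\]
Lemma 3.1 now gives
\[
\EE e^{\lambda\|U_{n,k}\|}\le\exp\left(\lambda\mu_n+C\lambda^2L^{-(2-p)/\alpha}\right),\qquad k=n-1,\,n. \tag{3.6}
\]
The exponent is $o(L)$, because $\mu_n\to0$ and $\alpha<2-p$.

Split $\{\|S_n\|>b_n\}$ according to the number of summands of norm greater than $b_n/2$. The part with no such summand has probability at most $\PP(\|U_{n,n}\|>1)\le e^{-(\theta-o(1))L}$, by (3.6) with $\lambda=\theta L$. The part with two or more has probability at most $\tau_n^2\le C\exp(-2^{1-\alpha}L)$. The part with exactly one has probability at most
\[
n\PP\left(\|X_n\|>b_n\max\{1/2,\,1-\|U_{n,n-1}\|\}\right)\le W\,\EE e^{\kappa\|U_{n,n-1}\|}.
\]
With (3.6), this proves (3.5). Since $(1-y)^\alpha\ge1-y$, (3.3) implies (3.4) with $\kappa=L$ and $W=2^pe^{C_0-L}$. This choice gives the first assertion.~$\Box$

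\medskip
For the next two lemmas, fix an infinite set $\mathcal N$ of integers $N\ge2$ and put $d(E)=\limsup_{N\in\mathcal N}\ell_N(E)$. This set function is monotone and subadditive, and it vanishes on finite sets.

\begin{lemma}
(i) Let $\{x_n;\,n\ge n_0\}$ be nondecreasing, with $\limsup_{N\in\mathcal N}x_{2N}/\log N\le A$. For $K>0$, let
\begin{align*}
E^-(K)&=\{n\ge n_0:\ x_n-x_m>K\log(n/m)\mbox{ for some }m\in[n_0,n)\},\\
E^+(K)&=\{n\ge n_0:\ x_m-x_n>K\log(m/n)\mbox{ for some }m\in(n,2n]\}.
\end{align*}
Then $d(E^\pm(K))\le A/K$.

\noindent (ii) If a sequence $z_n$ tends to $1$ outside each of the sets $E_1,E_2,\dots$, then it tends to $1$ outside a set $E$ with $d(E)\le\inf_kd(E_k)$.
\end{lemma}

\noindent{\it Proof}~~(i) Take the largest $n\le N$ in $E^-(K)$ and a corresponding $m$. Repeat with the largest element not exceeding $m$, and continue. This covers $E^-(K)\cap[1,N]$ by disjoint intervals $(m,n]$, each satisfying
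\[
\sum_{m<k\le n}\frac1k\le\log\frac nm\le\frac{x_n-x_m}K.
\]
The total is at most $(x_N-x_{n_0})/K$. For $E^+(K)$, start from the smallest element and use the intervals $[n,m)$, on which $\sum1/(k+1)\le\log(m/n)$. The resulting bound for $\sum1/k$ is $1+(x_{2N}-x_{n_0})/K$.

(ii) Choose $N_k$ so that $|z_n-1|\le1/k$ whenever $n\ge N_k$ and $n\notin E_k$. Put $E=\bigcap_k(E_k\cup[1,N_k))$. Each $n\notin E$ satisfies $n\ge N_k$ and $n\notin E_k$ for some $k$. Fix $j$. If $k\ge j$, then $|z_n-1|\le1/j$. For the finitely many $k<j$, the same holds once $n$ is large.~$\Box$

\begin{lemma}
Assume (1.1), $\F>0$, and $\limsup_{N\in\mathcal N}\log\phi_{2N}/\log N\le\sigma/p<\infty$. Fix $0<\alpha<q$, $1<\theta<2^{1-\alpha}$, $1/\theta<c<1$ and $\delta>0$. There is a set $E$ with $d(E)\le\sigma/\alpha+\delta$ such that the following hold as $n\to\infty$ outside $E$.

\noindent (i) Condition (3.3) holds with $L=c\phi_n$.

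\noindent (ii) If $0<y_n\to0$ and $\mu_n/y_n\to0$, then
\[
\left|\log(P_n/Q_n)\right|\le C\phi_n(y_n+1/n)+C\phi_n^{2-(2-p)/\alpha}+o(1). \tag{3.7}
\]
\end{lemma}

\noindent{\it Proof}~~Since $\phi_n+\log n$ is nondecreasing, $\log(\phi_n/\phi_{n+1})\le\log(1+1/n)/\phi_{n+1}$ for large $n$. Hence, for each $\epsilon>0$, the sequence $x_n=\log\phi_n+\epsilon\log n$ is nondecreasing from some $n_0$ on. Enlarge $n_0$ so that $(n_0/(n_0+1))^{\alpha/p}\ge c$, and put
\[
E=[1,n_0)\cup E^-(\alpha/p)\cup E^+(K).
\]
By Lemma 3.4, $d(E)\le(\sigma/p+\epsilon)(p/\alpha+1/K)$. This is at most $\sigma/\alpha+\delta$ if $\epsilon$ is small and $K$ is large. For $n\notin E$,
\[
\phi_m\ge\phi_n(m/n)^{\alpha/p}\quad(n_0\le m\le n),\qquad
\phi_m\le\phi_n(m/n)^K\quad(n\le m\le2n). \tag{3.8}
\]

(i) Let $0<x\le1$ and $m=\lfloor nx^p\rfloor$. If $m\ge n_0$, then
\[
\phi(xb_n)\ge\phi_m-\log2\ge c\phi_nx^\alpha-\log2.
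\]
If $m<n_0$, then $\phi_nx^\alpha\le\phi_n(n_0/n)^{\alpha/p}\le\phi_{n_0}$, and (3.3) holds because $\phi$ is bounded below.

(ii) For $0\le y\le1/2$, let $m=\lfloor n(1-y)^p\rfloor$ and $x=(m/n)^{1/p}=1-y+O(1/n)$. By (3.8) and $x^\alpha\ge x$, uniformly in $y$,
\[
n\F((1-y)b_n)\le x^{-p}e^{-\phi_m}\le x^{-p}e^{-\phi_nx}\le Q_n\exp\left((\phi_n+2p)y+C\phi_n/n\right).
\]
Apply (3.5) with $\kappa=\phi_n+2p$ and $W=Q_ne^{C\phi_n/n}$. Because $c\theta>1$, we eventually have $\kappa\le\theta L$, and the last term of (3.5) is $o(Q_n)$. This gives the upper bound in (3.7).

For the lower bound, take $m=\lceil n(1+y_n)^p\rceil$, which is eventually at most $2n$. By (3.8),
\[
n\F((1+y_n)b_n)\ge(n/m)e^{-\phi_m}\ge Q_n\exp(-C\phi_n(y_n+1/n)).
\]
Now use (3.2).~$\Box$

\medskip
The last two lemmas serve for the counterexamples.

\begin{lemma}
Let $X$ be symmetric, and realize $X_i=\varepsilon_iZ_i$, where the $\varepsilon_i$ are independent random signs, independent of the $Z_i$.

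\noindent (i) If $J\subseteq\{1,\dots,n\}$ is random and $(J,Z_1,\dots,Z_n)$ is independent of the signs, then $P_n\ge\frac12\PP(\|\sum_{i\in J}X_i\|>b_n)$. In particular, $P_n\ge\frac14\min\{1,Q_n\}$.

\noindent (ii) Let $X$ be real-valued, with $\PP(|X|=u)=\pi\le1/2$ for some $u>0$. Put $\nu=n\pi$, $z=b_n/u$ and $k=\lfloor z\rfloor+1$. Then, with an absolute constant $C$,
\begin{align*}
P_n&\ge\tfrac12\left(\nu/(2k)\right)^ke^{-2\nu}&&\mbox{if }k\le n, \tag{3.9}\\
P_n&\ge\exp(-Cz^2/\nu)&&\mbox{if }\nu\ge8\mbox{ and }\sqrt{2\nu}\le z\le\nu/4. \tag{3.10}
\end{align*}
\end{lemma}

\noindent{\it Proof}~~(i) Reversing the signs outside $J$ produces a sum $S_n'$ with the law of $S_n$, and $S_n+S_n'=2\sum_{i\in J}X_i$. For the last claim, let $J$ consist of one index of largest norm and use $1-(1-a)^n\ge\frac12\min\{1,na\}$.

(ii) Take $J=\{i\le n:|X_i|=u\}$. The probability that $|J|=k$ and all these summands are positive is $\binom nk(\pi/2)^k(1-\pi)^{n-k}$, which gives (3.9). If $\nu\ge8$, Chebyshev's inequality gives $\PP(\nu/2\le|J|\le2\nu)\ge1/2$. So (3.10) follows from the standard binomial estimate $\PP(\varepsilon_1+\dots+\varepsilon_m>z)\ge e^{-Cz^2/m}$, valid for $\sqrt m\le z\le m/2$.~$\Box$

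\begin{lemma}
Let $f$ be nondecreasing and let $1\le t_j\le v_j<t_{j+1}$, $j\ge1$. Suppose that $f$ restricted to $[t_j,v_j]$ is continuous, $f(t_j)\ge j$, and $p\log(t_{j+1}/v_j)\ge f(v_j)$. Then there is a symmetric real-valued $X$ satisfying (1.1), with
\[
\phi(t)=\begin{cases}f(t),&t_j\le t\le v_j,\\ \max\{f(v_j)-p\log(t/v_j),\,j\},&v_j<t<t_{j+1}.\end{cases}
\]
For $j\ge2$ we have $\PP(|X|=t_j)\le1/2$, and the numbers $z=b_n/t_j$ and $\nu=n\PP(|X|=t_j)$ satisfy
\[
e^{-j}z^p\le\nu\le e^{1-j}z^p. \tag{3.11}
\]
\end{lemma}

\noindent{\it Proof}~~Put $\F=1$ on $[0,t_1)$ and $\F(t)=t^{-p}e^{-\phi(t)}$ afterwards. As $\phi(t_{j+1}-)=j$, this function is nonincreasing and right-continuous. Also $\phi(t)\to\infty$, so (1.1) holds by the Kolmogorov--Feller theorem. Finally, $\PP(|X|=t_j)=t_j^{-p}(e^{1-j}-e^{-f(t_j)})$ for $j\ge2$.~$\Box$

\section{Proofs of the main results}

Replacing $X$ by $X/s$ preserves (1.1), $\bar\beta$, $\underline\beta$ and $\rho$. It changes $\phi(t)$ into $\phi(st)+p\log s$, so it multiplies $\bar\beta_g$ and $\underline\beta_g$ by $s^\gamma$ when $g$ is regularly varying with index $\gamma$. Condition (2.5) implies that $g$ is slowly varying. We may therefore take $s=1$ throughout.

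\medskip
\noindent{\it Proof of Theorem 2.1}~~Let $h_n=-\log\F(b_n)$, a finite nondecreasing sequence. Since $\bar\beta<\infty$, there are $t_i\to\infty$ with $-\log\F(t_i)=O(\log t_i)$. Using the integers $\lfloor t_i^p/2\rfloor$, we obtain an infinite set $\mathcal N$ and $A>0$ with $h_{2N}\le A\log N$ on $\mathcal N$. If $\underline\beta<\infty$, we take instead $\mathcal N=\{2,3,\dots\}$. In both cases it suffices to obtain (2.1) with $d(E)=0$.

Fix $\delta>0$. As $\phi_n\le h_n$, Lemma 3.5 applies with $\sigma=0$ and any admissible $\alpha,\theta,c$. Thus (3.3) holds with $L=c\phi_n$ outside a set $E_1$ with $d(E_1)\le\delta$. Next apply Lemma 3.4(i) to $h_n$, with $K=2A/\delta$. Outside a set $E_2$ with $d(E_2)\le\delta$,
\[
|h_m-h_n|\le K|\log(m/n)|,\qquad1\le m\le2n. \tag{4.1}
\]

Let $n\to\infty$ outside $E_1\cup E_2$. Taking $m=\lfloor n(1-y)^p\rfloor$ in (4.1) gives (3.4) with the constant $\kappa=2pK$ and $W=Q_ne^{C/n}$. Since $\mu_n\to0$, $L\to\infty$ and $c\theta>1$, (3.5) yields $P_n\le(1+o(1))Q_n$.

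Now put $y_n=\sqrt{\mu_n}+1/n$ and take $m=\lceil n(1+y_n)^p\rceil$ in (4.1). This gives $\F((1+y_n)b_n)\sim\F(b_n)$, so $P_n\ge(1-o(1))Q_n$ by (3.2).

Thus $P_n/Q_n\to1$ outside $E_1\cup E_2$, and $d(E_1\cup E_2)\le2\delta$. Lemma 3.4(ii) finishes the proof.~$\Box$

\medskip
\noindent{\it Proof of Theorem 2.2}~~For (i) and (ii), take $\mathcal N=\{2,3,\dots\}$, so that $d=\bar d$. Lemma 3.5 applies with $\sigma=\rho$.

(i) Let $0<\alpha<q$ and $y_n=\sqrt{\mu_n}+1/n$. The right side of (3.7) is $o(\phi_n)$. So (2.2) holds outside a set of upper density at most $\rho/\alpha+\delta$. Let $\alpha\uparrow q$ and $\delta\downarrow0$, and use Lemma 3.4(ii).

(ii) Let $0<\alpha<1-p/r$. Then $\alpha<1-p/2<q$, so $\phi_n^{2-(2-p)/\alpha}\to0$. Also $\phi_n/n\to0$, because $\rho<p$. We claim that
\[
\phi_n\mu_n\to0 \tag{4.2}
\]
outside the set given by Lemma 3.5. Granting this, take $y_n=\sqrt{\mu_n/\phi_n}+\phi_n^{-2}$ in (3.7) to get $P_n/Q_n\to1$. We then conclude as in (i), letting $\alpha\uparrow1-p/r$.

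To prove (4.2), note that (3.1) and (3.3) give
\[
n\EE\|Y_{n,1}\|^r\le C\int_0^\infty x^{r-1-p}e^{-c\phi_nx^\alpha}dx=O\left(\phi_n^{-(r-p)/\alpha}\right)=o(\phi_n^{-r}).
\]
If $r=1$, the triangle inequality gives (4.2). If $r>1$, the type inequality gives
\[
\mu_n\le C\left(n\EE\|Y_{n,1}\|^r\right)^{1/r}+n\|\EE Y_{n,1}\|.
\]
The last term vanishes for symmetric $X$. Otherwise $p>1$. Then $\EE\|X\|<\infty$, and $\EE X=0$ by (1.1) and the strong law of large numbers. Therefore
\[
n\|\EE Y_{n,1}\|\le\frac n{b_n}\EE\|X\|I(\|X\|>b_n/2)\le\int_0^\infty\min\{\tau_n,Cx^{-p}\}\,dx=O\left(\tau_n^{1-1/p}\right).
\]
By (3.3), $\tau_n\le Ce^{-c\phi_n/2}$, and (4.2) follows.

(iii) {\it Sharpness of (i) for $p\le1$.} Here $q=1$. Let $t_j=e^{j^2}$. Let $X$ be symmetric, with $\F=1$ on $[0,t_1)$ and $\F=\exp(-t_j^\rho)$ on $[t_j,t_{j+1})$. Then $X$ has order $\rho$ and satisfies (1.1), and $\PP(|X|=t_j)\sim\exp(-t_{j-1}^\rho)$.

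Consider the integers $n$ with $b_n=zt_j$ and $1\le z\le e^{2\rho j}/j$ for some $j$. They form a set of logarithmic density $\rho$. For these $n$, apply (3.9) with $u=t_j$. We have $\nu\to0$, and $2k\le n$ for large $j$, so
\[
-\log P_n=O(zt_{j-1}^\rho)=O(t_j^\rho/j),\qquad\mbox{whereas}\qquad\phi_n\sim t_j^\rho.
\]
Every $E$ satisfying (2.2) therefore contains all but finitely many of these integers.

For the remaining cases, use Lemma 3.7 with $f(t)=t^\rho$, $v_j=t_j^j$, and $t_j\ge e^{j^2}$ increasing fast enough. Then $X$ has order $\rho$. For $1<a<a'$, let $G$ be the set of $n$ such that $b_n=t_j^w$ for some $j$ and some $w\in[a,a']$. We have $\bar d(G)\ge1-a/a'$. By (3.11), as $n\to\infty$ in $G$,
\[
z=t_j^{w-1},\qquad\nu=t_j^{p(w-1)+o(1)},\qquad\phi_n=t_j^{\rho w}.
\]

{\it Sharpness of (i) for $p>1$.} Take $a'<q/(q-\rho)$. Since $1<p<2$, (3.10) applies for large $n\in G$ and gives
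\[
-\log P_n\le t_j^{q(w-1)+o(1)}=o(\phi_n).
\]
So every $E$ satisfying (2.2) has $\bar d(E)\ge1-a/a'$. Letting $a\downarrow1$ and $a'\uparrow q/(q-\rho)$ gives $\bar d(E)\ge\rho/q$.

{\it Sharpness of (ii) for $r=2$.} Put $q'=1-p/2$ and take $a'<q'/(q'-\rho)$. For $n\in G$ let $y=\sqrt\nu/z=t_j^{-q'(w-1)+o(1)}$, so that $y\to0$ and $yb_n^\rho\to\infty$. Let $J$ consist of the indices with $|X_i|=t_j$ or $|X_i|>(1-y)b_n$.

Suppose that exactly one summand is of the second kind, and that the sum of those of the first kind has the same sign and modulus greater than $t_j\sqrt\nu=yb_n$. Then $|\sum_{i\in J}X_i|>b_n$. Since $\nu\to\infty$ and $\tau_n\to0$, the central limit theorem shows that this event has probability at least $c_2n\F((1-y)b_n)$ for some $c_2>0$ and all large $n\in G$. By Lemma 3.6(i),
\[
\frac{P_n}{Q_n}\ge\frac{c_2}2\,\frac{\F((1-y)b_n)}{\F(b_n)}\ge\frac{c_2}2\exp(\rho yb_n^\rho)\to\infty,\qquad n\in G.
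\]
As before, every $E$ satisfying (2.1) has $\bar d(E)\ge\rho/q'$.~$\Box$

\medskip
\noindent{\it Proof of Theorem 2.3}~~We use two results of Maurey and Pisier (1976), valid for $1\le p<2$; see also Ledoux and Talagrand (1991, Chapter 9). First, a space of stable type $p$ is of Rademacher type $r$ for some $r>p$. Second, in a space that is not of stable type $p$, for every $N$ and $y>0$ there are unit vectors $e_0,\dots,e_N$ such that, for all real $a_i$,
\[
(1+y)^{-1}\Big(\sum|a_i|^p\Big)^{1/p}\le\Big\|\sum a_ie_i\Big\|\le(1+y)\Big(\sum|a_i|^p\Big)^{1/p}. \tag{4.3}
\]
The first result and Theorem 2.2(ii) show that (a) implies (b). It remains to prove the last assertion of the theorem, which also shows that (b) implies (a).

{\it Construction.} Choose a nondecreasing $\eta:[0,\infty)\to[1,\infty)$ with $\eta(v)\to\infty$ and $\eta(v)\le\min\{v,\omega(e^v)/2\}$ for large $v$. Let $R$ have tail
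\[
\PP(R>t)=\exp\Big(-\int_0^{\log t}\eta(v)\,dv\Big),\qquad t\ge1.
\]
Then $\EE R^2<\infty$, and $\PP(R>(1-y)t)/\PP(R>t)\to\infty$ for each $y\in(0,1)$.

For $j\ge1$ put $\pi_j=2^{-j-1}$, and choose $y_j\in(0,1/2)$ with $(1-y_j)^p+\pi_j/2\ge(1+y_j)^p$. Let $u_1=1$. For $j\ge2$, choose $u_j\ge2^ju_{j-1}$ so large that $u_j^p\pi_j\ge j$, $\EE R^2I(R>u_j)\le4^{-j}$, and
\[
\PP(R>(1-y_j)t)\ge(j+1)\PP(R>t),\qquad t\ge u_j. \tag{4.4}
\]
Choose integers $N_j\ge ju_{j+1}^{2p}$ and unit vectors $e_{j,0},\dots,e_{j,N_j}$ satisfying (4.3) with $y=y_j$.

Define $Z$ as follows. For $j\ge1$ and $1\le i\le N_j$, with probability $\pi_j/N_j$ it equals $e_{j,i}$ and carries the label $(j,i)$. With the remaining probability $1/2$, it carries no label and equals $Re_{j,0}$, where $j$ is determined by $u_j<R\le u_{j+1}$. Put $X=\varepsilon Z$ with an independent sign $\varepsilon$. Then $\F(t)=\PP(R>t)/2$ for $t\ge1$. Hence $\rho=0$, and eventually $\F(t)\ge t^{-\omega(t)}$.

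{\it The weak law.} The sum of the unlabelled terms of $S_n$ has expected norm at most $\sum_j(n\EE R^2I(R>u_j))^{1/2}=O(\sqrt n)$. The terms with labels $(j,\cdot)$ add up to $V_{n,j}=\sum_ia_ie_{j,i}$, where the $a_i$ are integers with $\EE a_i^2=n\pi_j/N_j$. Since $|a_i|^p\le a_i^2$, (4.3) gives $\EE\|V_{n,j}\|/b_n\le2\pi_j^{1/p}$. For fixed $j$ we also have $\EE\|V_{n,j}\|=O(\sqrt n)$. Dominated convergence in $j$ now yields $\EE\|S_n\|/b_n\to0$, and so (1.1) holds.

{\it The lower bound.} Let $2u_j\le b_n\le u_{j+1}$ for some $j\ge2$. This excludes only a set of logarithmic density zero. For $k\le n$, let $D_k$ be the event on which
\begin{itemize}
\item $(1-y_j)b_n<\|X_k\|\le b_n$;
\item the other summands have norm at most $b_n/2$;
\item at least $n\pi_j/2$ of the other summands carry labels $(j,\cdot)$, and these labels are distinct.
\end{itemize}
The $D_k$ are disjoint and do not involve the signs. The last two conditions have probability tending to $1$, since $\tau_n\to0$, $n\pi_j\ge j$ and $n^2/N_j\le1/j$. By (4.4), $\PP(\bigcup_kD_k)\ge(1-o(1))jQ_n$.

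On $D_k$, the summand $X_k$ is a multiple of $e_{j,0}$. So, by (4.3),
\[
\|X_k+V_{n,j}\|>(1+y_j)^{-1}\left(n(1-y_j)^p+n\pi_j/2\right)^{1/p}\ge b_n.
\]
Lemma 3.6(i) gives $P_n/Q_n\ge(1/2-o(1))j\to\infty$.~$\Box$

\medskip
\noindent{\it Proof of Theorem 2.4}~~(i) Fix $y>0$. Let $u\to\infty$ along a sequence with $\phi(u)/g(u)\to\bar\beta_g$, and put $n=\lfloor(u/(1+y))^p\rfloor$. By (3.2),
\[
P_n\ge(1-o(1))n\F(u)\ge(1-o(1))(1+y)^{-p}e^{-\phi(u)}.
\]
Since $g(u)/g(b_n)\to(1+y)^\gamma$ and $y$ is arbitrary, the upper limit in (2.3) is at least $-\bar\beta_g$.

The reverse inequality is trivial if $\bar\beta_g=0$. Otherwise take $0<A<\bar\beta_g$ and $\gamma<\alpha<q$. Potter's bounds (Bingham, Goldie and Teugels (1987, Theorem 1.5.6)) give $g(xt)\ge(1-\epsilon)x^\alpha g(t)$ for $x\le1$ and $xt$ large, for any $\epsilon>0$. Hence there is $t_0$ such that $\phi(xb_n)\ge Ag(b_n)x^\alpha$ whenever $t_0\le xb_n\le b_n$. If $xb_n<t_0$, then $g(b_n)x^\alpha\le t_0^\alpha g(b_n)/b_n^\alpha$, which is bounded. So (3.3) holds with $L=Ag(b_n)$. Apply Lemma 3.3 and let $A\uparrow\bar\beta_g$.

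(ii) If $g(tg(t)^a)\sim g(t)$ for one $a>0$, then this holds for every $a>0$. Indeed, applying the map $t\mapsto tg(t)^a$ twice gives a point not smaller than $tg(t)^{2a}$, and $g$ is monotone.

{\it Sufficiency.} Assume (2.5). By (3.2) with $y=1$, $P_n\ge(1-o(1))2^{-p}e^{-\phi(2b_n)}$. As $g$ is slowly varying, the lower limit in (2.4) is at least $-\underline\beta_g$.

For the reverse inequality we may assume $\underline\beta_g>0$. Fix $0<A<\underline\beta_g$ and $0<\alpha<q$. Let $u\to\infty$ along a sequence with $\phi(u)\ge Ag(u)$, and put
\[
n=\lceil u^pg(u)^{p/\alpha}\rceil,\qquad L=Ag(u)-p\log(b_n/u).
\]
Then $L\sim Ag(u)\sim Ag(b_n)$. If $u\le xb_n\le b_n$, the monotonicity of $\F$ gives $\phi(xb_n)\ge L$. If $xb_n<u$, then $Lx^\alpha\le A$. Thus (3.3) holds, and $\log P_n\le-(A-o(1))g(b_n)$ along these $n$ by Lemma 3.3. Letting $A\uparrow\underline\beta_g$ proves (2.4).

{\it Necessity.} Suppose that (2.5) fails. Then there are $\delta>0$, $t_j\to\infty$ and $z_j$ such that
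\[
1\le z_j\le\min\{g(t_j)^{1/2},\,t_j^p/2\},\qquad g(z_jt_j)\ge(1+\delta)g(t_j).
\]
To see this, take $z_j=2$ if $g$ is not slowly varying. If $g$ is slowly varying, take $z_j=g(t_j)^{1/2}=t_j^{o(1)}$ and use the observation at the start of (ii). After passing to a subsequence, $g(t_j)\ge j^4$ and Lemma 3.7 applies with $f=g$ and $v_j=t_j$. The resulting $X$ satisfies (1.1) and $\underline\beta_g\ge1$.

If $t_j\le b_n\le z_jt_j$, we use (3.9) with $u=t_j$, which is allowed since $k\le2z_j\le t_j^p\le n$. Together with (3.11), it gives
\[
-\log P_n\le C\left(z_j(j+\log z_j)+z_j^p\right)=o(g(t_j)).
\]
If $z_jt_j<b_n<t_{j+1}$, then $0\le\phi_n\le g(t_j)$, and Lemma 3.6(i) gives
\[
-\log P_n\le g(t_j)+\log4\le g(b_n)/(1+\delta)+\log4.
\]
The lower limit in (2.4) is therefore at least $-1/(1+\delta)$, which is greater than $-\underline\beta_g$.~$\Box$

\bigskip
\noindent{\bf References}

\begin{enumerate}
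\item Barry, P. D.: On a theorem of Besicovitch. Quart. J. Math. Oxford {\bf 14}, 293--302 (1963).
\item Berger, Q., Birkner, M., Yuan, L.: Collective vs. individual behaviour for sums of i.i.d. random variables: appearance of the one-big-jump phenomenon. arXiv:2303.12505 (2023).
\item Bingham, N. H., Goldie, C. M., Teugels, J. L.: Regular Variation. Cambridge University Press, Cambridge (1987).
\item Cline, D. B. H., Hsing, T.: Large deviation probabilities for sums of random variables with heavy or subexponential tails. Earlier technical report, posted as arXiv:2211.16340 (2022).
\item Denisov, D., Dieker, A. B., Shneer, V.: Large deviations for random walks under subexponentiality: the big-jump domain. Ann. Probab. {\bf 36}, 1946--1991 (2008).
\item Foss, S., Korshunov, D.: Lower limits and equivalences for convolution tails. Ann. Probab. {\bf 35}, 366--383 (2007).
\item Gantert, N.: A note on logarithmic tail asymptotics and mixing. Statist. Probab. Lett. {\bf 49}, 113--118 (2000).
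\item Hayman, W. K.: On the characteristic of functions meromorphic in the plane and of their integrals. Proc. London Math. Soc. {\bf 14A}, 93--128 (1965).
\item Heyde, C. C.: On large deviation probabilities in the case of attraction to a non-normal stable law. Sankhy\=a Ser. A {\bf 30}, 253--258 (1968).
\item Hu, Y. J., Nyrhinen, H.: Large deviations view points for heavy-tailed random walks. J. Theoret. Probab. {\bf 17}, 761--768 (2004).
\item Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991).
\item Li, D., Miao, Y.: A supplement to the laws of large numbers and the large deviations. arXiv:2007.05150 (2020).
\item Li, D., Rosalsky, A.: Precise lim sup behavior of probabilities of large deviations for sums of i.i.d. random variables. Int. J. Math. Math. Sci. {\bf 2004}, 3565--3576 (2004).
\item Marcus, M. B., Woyczy\'nski, W. A.: Stable measures and central limit theorems in spaces of stable type. Trans. Amer. Math. Soc. {\bf 251}, 71--102 (1979).
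\item Maurey, B., Pisier, G.: S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. Studia Math. {\bf 58}, 45--90 (1976).
\item Miao, Y., Li, D.: A general logarithmic asymptotic behavior for partial sums of i.i.d. random variables. Statist. Probab. Lett. (2024).
\item Nagaev, S. V.: Large deviations of sums of independent random variables. Ann. Probab. {\bf 7}, 745--789 (1979).
\item Pinelis, I. F.: A problem on large deviations in a space of trajectories. Theory Probab. Appl. {\bf 26}, 69--84 (1981).
\item Pinelis, I. F., Sakhanenko, A. I.: Remarks on inequalities for large deviation probabilities. Theory Probab. Appl. {\bf 30}, 143--148 (1985).
\end{enumerate}

\end{document}
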